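# Exact weight conditions for the inertial hybrid self-adaptive subgradient extragradient method in $L^p$ spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a safeguarded form of Harbau's inertial hybrid subgradient extragradient method. It seeks a common solution of an equilibrium problem satisfying a Minty condition and the fixed point problems of finitely many closed quasi-$\phi$-nonexpansive multivalued mappings. Let the space be an infinite-dimensional $L^p$ space, $1<p<\infty$, and let the inertial parameters be nonnegative and bounded. We prove that the method converges strongly for every admissible problem if and only if each of its weight sequences $\{\lambda_n\}$ satisfies $\sum_n\lambda_n^{\,r}=\infty$, where $r=\max\{2,p/(p-1)\}$. Without inertia, the criterion with $r=2$ is exact in every infinite-dimensional uniformly convex and 2-uniformly smooth space. The admissible bifunctions satisfy convexity, boundedness and continuity assumptions, but need not be pseudomonotone or of Lipschitz type.

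*Keywords:* Equilibrium problem; inertial hybrid method; multivalued quasi-$\phi$-nonexpansive mapping; vanishing weights; $L^p$ spaces.

*2020 MSC:* 47H09, 47J25.

## 1. Introduction

Throughout, $E$ is a real uniformly convex and uniformly smooth Banach space with dual $E^*$, and $C\subset E$ is nonempty, closed and convex. For a bifunction $g$, the equilibrium problem of Blum and Oettli [3] asks for a point of
$$EP(g,C)=\{x\in C: g(x,y)\ge0\ \ \forall\, y\in C\}.$$

Let $J$ be the normalized duality mapping and put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. Let $T:E\to2^E$ have nonempty values and fixed point set $F(T)=\{x:x\in Tx\}$. We call $T$ *quasi-$\phi$-nonexpansive* if $F(T)\ne\emptyset$ and $\phi(z,t)\le\phi(z,x)$ for all $z\in F(T)$, $x\in E$ and $t\in Tx$. We call it *closed* if its graph is norm closed. Given such mappings $T_1,\dots,T_N$, we seek a point of
$$\mathcal F=EP(g,C)\cap\bigcap_{i=1}^NF(T_i).$$

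The subgradient extragradient method of Censor, Gibali and Reich [4] was carried over to equilibrium problems by Hieu [8]. Yang and Liu [17] gave it a self-adaptive step size. Harbau [7] combined it with inertia and with the shrinking projections of Takahashi, Takeuchi and Kubota [14], in the scheme
$$\begin{cases}
\theta_n=x_n+\alpha_n(x_n-x_{n-1}),\\
u_n=J^{-1}\Big(\beta_nJz_n+(1-\beta_n)\big[\gamma_{n,0}J\theta_n+\sum_{i=1}^N\gamma_{n,i}Jt_{n,i}\big]\Big),\\
C_{n+1}=\{z\in C_n:\phi(z,u_n)\le\phi(z,\theta_n)\},\\
x_{n+1}=\Pi_{C_{n+1}}x_0 .
\end{cases}\tag{1}$$
Here $C_1=E$, $\Pi$ is the generalized projection, $t_{n,i}\in T_i\theta_n$, and $z_n$ is the result of a subgradient extragradient step from $\theta_n$. The $N+1$ problems enter (1) with the *weights*
$$\lambda_{n,0}=\beta_n,\qquad \lambda_{n,i}=(1-\beta_n)\gamma_{n,i}\quad(1\le i\le N).$$
Theorem 3.4 of [7] asserts that $x_n\to\Pi_{\mathcal F}x_0$ for continuous pseudomonotone bifunctions of Lipschitz type, whenever $\alpha_n,\beta_n\in(0,1)$ and $\gamma_{n,i}\in(\epsilon,1-\epsilon)$.

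**Remark 1.1.** That statement needs two corrections. First, a large initial step size can remove $\mathcal F$ from $C_2$ (see Section 4). A safeguard repairs this. Second, the proof needs $\beta_n$ and $1-\beta_n$ to stay away from zero, which is not assumed. This raises the question of how small the weights may be.

In the published convergence theorems for such schemes that we know, the weights stay away from zero at least along a subsequence. See [14], Kimura and Takahashi [10] for the subsequence condition in Banach spaces, and Uba [16] for a recent result with bounded inertia. In Hilbert spaces the relaxed residuals of hybrid methods are known to be square summable (see [2] and [12, Theorem 3.1]), which points to the sufficient condition $\sum_n\lambda_{n,i}^2=\infty$.

Our purpose is to find the exact condition outside Hilbert spaces. In infinite-dimensional $L^p$ spaces, with bounded nonnegative inertia and for the class of problems specified in Section 3, it is
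$$\sum_n\lambda_{n,i}^{\,r}=\infty\quad(0\le i\le N),\qquad r=\max\Big\{2,\frac p{p-1}\Big\}$$
(Theorem 3.7). The exponent therefore depends on the smoothness of the space. For $p<2$ the Hilbert space condition is too weak, although $L^p$ is then 2-uniformly convex. Theorem 3.8 gives the exact condition without inertia when $E$ is infinite-dimensional and 2-uniformly smooth.

The main work is the proof of necessity. Our orbits open one new coordinate at each step, as in the lower bounds of Nemirovsky and Yudin [13]. Their half-spaces are organized by a weighted version of the dyadic decomposition used in the Rademacher–Menshov theorem. The safeguard is a linesearch of the type used in [5, 15], and the Minty condition replaces pseudomonotonicity as in [5]. We claim no novelty for these last two devices.

## 2. Preliminaries

The mapping $J:E\to E^*$ is a bijection, and $J$ and $J^{-1}$ are uniformly continuous on bounded sets. We have $\phi(x,y)\ge(\|x\|-\|y\|)^2$, the function $\xi\mapsto\phi(x,J^{-1}\xi)$ is convex, and
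$$\phi(x,y)=\phi(x,z)+\phi(z,y)+2\langle x-z,Jz-Jy\rangle.\tag2$$
For nonzero $x,y$, with $\hat x=x/\|x\|$ and $\hat y=y/\|y\|$,
$$\phi(x,y)=(\|x\|-\|y\|)^2+2\|x\|\|y\|\,(1-\langle\hat x,J\hat y\rangle).\tag3$$
For $\theta\in E$ and $D\in E^*$ put $u=J^{-1}(J\theta+D)$ and
$$\Psi(\theta,D)=\phi(\theta,u)=\|J\theta+D\|^2-\|\theta\|^2-2\langle\theta,D\rangle .$$
Then, for every $z\in E$,
$$\phi(z,u)-\phi(z,\theta)=\Psi(\theta,D)-2\langle z-\theta,D\rangle.\tag4$$

A space is *$r$-uniformly convex*, $r\ge2$, if its modulus of convexity satisfies $\delta(t)\ge ct^r$ for some $c>0$. The space $L^q$, $1<q<\infty$, is $\max\{2,q\}$-uniformly convex. The space $E$ is 2-uniformly smooth exactly when $E^*$ is 2-uniformly convex. See [11] for these facts.

Since the method evaluates $g$ outside $C$, we take $g:E\times E\to\mathbb R$. We use the following conditions.

- **(D1)** $g(x,x)=0$ for $x\in C$.
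- **(D2)** $g(x,\cdot)$ is convex and lower semicontinuous, hence continuous, for each $x\in E$.
- **(D3)** $g(y,x^*)\le0$ for all $y\in C$ and $x^*\in\mathcal F$.
- **(D4)** $g$ is jointly continuous on $E\times C$.
- **(D5)** There are $c_1,c_2>0$ with $g(x,z)-g(x,y)-g(y,z)\le c_1\phi(y,x)+c_2\phi(z,y)$ for all $x,y,z\in E$.
- **(D6)** $g$ is bounded on bounded sets, and $g(x_k,\cdot)\to g(x,\cdot)$ uniformly on bounded subsets of $C$ whenever $x_k\to x$.

Pseudomonotonicity implies the Minty condition (D3). Condition (D5) is the Lipschitz-type condition of [7], stated on $E$ because it is applied at points outside $C$. Only one of (D5) and (D6) will be required.

**Lemma 2.1.** [1] *Let $Q\subset E$ be nonempty, closed and convex, and let $\Pi_Qx$ be the unique minimizer of $\phi(\cdot,x)$ on $Q$. A point $v\in Q$ equals $\Pi_Qx$ if and only if $\langle z-v,Jv-Jx\rangle\ge0$ for all $z\in Q$. In that case $\phi(z,v)+\phi(v,x)\le\phi(z,x)$ for all $z\in Q$.*

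**Lemma 2.2.** [9] *If one of $\{x_n\}$, $\{y_n\}$ is bounded and $\phi(x_n,y_n)\to0$, then $\|x_n-y_n\|\to0$.*

**Lemma 2.3.** [6] *A continuous map from a closed subset of $E$ into $E^*$ has a continuous extension to $E$ with values in the convex hull of its range.*

**Lemma 2.4.** *If $E^*$ is $r$-uniformly convex and $R>0$, there is $k_R$ such that $\|Jx-Jy\|^r\le k_R\,\phi(x,y)$ whenever $\|x\|,\|y\|\le R$.*

*Proof.* This estimate is standard, and we recall the argument. We may assume $x,y\neq0$. We have
$$1+\langle\hat x,J\hat y\rangle\le\|J\hat x+J\hat y\|\le2-2c\|J\hat x-J\hat y\|^r$$
and
$$\|Jx-Jy\|\le\big|\|x\|-\|y\|\big|+\min\{\|x\|,\|y\|\}\,\|J\hat x-J\hat y\|.$$
Raise the second inequality to the power $r$, and use the first together with (3). □

**Lemma 2.5.** *Let $E$ be a closed subspace of an $L^p$ space, $1<p<\infty$, and let $\bar\alpha\ge0$. There is $k$ such that*
$$\phi\big(z,x+\alpha(x-y)\big)\le k\,[\phi(z,x)+\phi(x,y)]\qquad(x,y,z\in E,\ 0\le\alpha\le\bar\alpha).$$

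*Proof.* The functional $\phi$ of a subspace is the restriction of that of the whole space, so let $E=L^p$. Put $q=p/(p-1)$ and let $m(s)=|s|^{p/2}\operatorname{sgn}s$ be the Mazur map. The functions
$$\frac{|s|^p}p+\frac{|t|^p}q-s|t|^{p-1}\operatorname{sgn}t\qquad\text{and}\qquad(m(s)-m(t))^2$$
are comparable on $\mathbb R^2$. By homogeneity and symmetry it suffices to check this for $t=0$, where it is clear, and for $t=1$. For $t=1$ their ratio is positive and continuous for $s\ne1$, and has finite positive limits at $1$ and $\pm\infty$.

Integrating, we see that $1-\langle\hat x,J\hat y\rangle$ is comparable to $\|m(\hat x)-m(\hat y)\|_2^2$. Put $\Phi x=\|x\|\,m(\hat x)$ and $\Phi0=0$. By (3), applied in $L^p$ and in $L^2$, $\phi(x,y)$ is comparable to $d(x,y)^2$, where $d(x,y)=\|\Phi x-\Phi y\|_2$. In particular $\phi(y,x)\le k_0\phi(x,y)$ for some constant $k_0$.

Let $h(t)=\phi(y+t(x-y),y)$. Then
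$$th'(t)=h(t)+\phi(y,y+t(x-y))\le(k_0+1)h(t).$$
Hence $\theta=x+\alpha(x-y)$ satisfies $\phi(\theta,y)=h(1+\alpha)\le(1+\bar\alpha)^{k_0+1}\phi(x,y)$. The lemma follows from $d(z,\theta)\le d(z,x)+d(x,y)+d(y,\theta)$. □

## 3. Main Results

Fix $0<\mu<\nu<1$, $\eta_1>0$ and $\eta_*\in[0,\eta_1]$. Throughout we assume
$$0\le\alpha_n\le\bar\alpha<\infty,\quad\beta_n\in(0,1),\quad\gamma_{n,0}\ge0,\quad\gamma_{n,i}>0\ (i\ge1),\quad\sum_{i=0}^N\gamma_{n,i}=1 .$$

**Algorithm.** Choose $x_0,x_1\in E$ and run (1), with $z_n$ determined as follows. Compute
$$\begin{cases}
y_n=\operatorname{argmin}_{y\in C}\{\eta_ng(\theta_n,y)+\frac12\phi(y,\theta_n)\},\\
\Gamma_n=\{z\in E:\langle z-y_n,J\theta_n-\eta_nw_n-Jy_n\rangle\le0\},\\
\tilde z_n=\operatorname{argmin}_{y\in\Gamma_n}\{\eta_ng(y_n,y)+\frac12\phi(y,\theta_n)\}.
\end{cases}\tag5$$
Here $w_n$ is a subgradient of $g(\theta_n,\cdot)$ at $y_n$ for which $C\subset\Gamma_n$. The optimality condition for $y_n$ provides one. Put
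$$P_n=\phi(y_n,\theta_n)+\phi(\tilde z_n,y_n),\qquad\Delta_n=g(\theta_n,\tilde z_n)-g(\theta_n,y_n)-g(y_n,\tilde z_n),$$
$$\eta_{n+1}=\begin{cases}\max\big\{\eta_*,\min\{\eta_n,\ \mu P_n/(2\Delta_n)\}\big\},&\Delta_n>0,\\ \eta_n,&\text{otherwise.}\end{cases}$$
If $2\eta_n\Delta_n\le\nu P_n$, step $n$ is *accepted* and $z_n=\tilde z_n$. Otherwise it is *rejected*. In that case put $s_n=\Pi_C\theta_n$ and proceed as follows.

- If $g(s_n,y_n)\ge0$, take $z_n=s_n$.
- If $g(s_n,y_n)<0$, let $\tau_n$ be the largest number in $\{\frac12,\frac14,\dots\}$ for which $v_n=s_n+\tau_n(y_n-s_n)$ satisfies $g(v_n,y_n)\le\frac12g(s_n,y_n)$. Take for $z_n$ the generalized projection of $\theta_n$ onto $\{z\in C:g(v_n,z)\le0\}$.

A problem $(C,g,T_1,\dots,T_N)$ is **admissible** if the $T_i$ are closed and quasi-$\phi$-nonexpansive, $\mathcal F\neq\emptyset$, (D1)–(D4) hold, and either

- **(A)** $\eta_*=0$ and (D5) holds, or
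- **(B)** $\eta_*>0$ and (D6) holds.

The linesearch terminates by (D4). In the next three lemmas the problem is admissible.

**Lemma 3.1.** *The sequence $\{\eta_n\}$ is nonincreasing and has a positive limit. In case (A) only finitely many steps are rejected, so all later steps are those of [7].*

*Proof.* Monotonicity is clear, and so is case (B). In case (A), (D5) gives $\eta_n\ge\min\{\eta_1,\mu/(2\max\{c_1,c_2\})\}$, while each rejection gives $\eta_{n+1}\le(\mu/\nu)\eta_n$. □

**Lemma 3.2.** *For $x^*\in\mathcal F$ we have $\phi(x^*,z_n)\le\phi(x^*,\theta_n)$. If step $n$ is accepted, then*
$$\phi(x^*,z_n)\le\phi(x^*,\theta_n)-(1-\nu)P_n .$$

*Proof.* At a rejected step, $z_n$ is the projection of $\theta_n$ onto a closed convex set which contains $\mathcal F$ by (D3). So Lemma 2.1 applies.

For an accepted step we argue as in [7, Lemma 3.3]. The optimality of $\tilde z_n$, the subgradient inequality for $w_n$ and the inclusion $\tilde z_n\in\Gamma_n$ give
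$$\eta_n[g(y_n,x^*)-g(y_n,\tilde z_n)]\ge\langle x^*-\tilde z_n,J\theta_n-J\tilde z_n\rangle,$$
$$\eta_n[g(\theta_n,\tilde z_n)-g(\theta_n,y_n)]\ge\langle\tilde z_n-y_n,J\theta_n-Jy_n\rangle .$$
Adding these and using (D3) and (2), we obtain $2\eta_n\Delta_n\ge\phi(x^*,\tilde z_n)-\phi(x^*,\theta_n)+P_n$. The acceptance test finishes the proof. □

**Lemma 3.3.** *If $\theta_n\to\bar x$ and $z_n\to\bar x$ along a subsequence, then $\bar x\in EP(g,C)$.*

*Proof.* We work along the subsequence, and may assume that its steps are all accepted or all rejected.

If they are accepted, Lemma 3.2 gives $P_n\to0$. Hence $y_n\to\bar x$ and $\bar x\in C$. For $y\in C$, the optimality of $y_n$ gives
$$\eta_n[g(\theta_n,y)-g(\theta_n,y_n)]\ge\langle y-y_n,J\theta_n-Jy_n\rangle .$$
By Lemma 3.1, (D1) and (D4), $g(\bar x,y)\ge0$.

If they are rejected, we are in case (B). Since $z_n\in C$, we have $\bar x\in C$. Also $\phi(s_n,\theta_n)\le\phi(\bar x,\theta_n)\to0$, so $s_n\to\bar x$. By (D2) and (D6), the functions $g(x,\cdot)$, with $x$ in a bounded set, are uniformly Lipschitz on bounded sets.

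Suppose that $g(\bar x,y)<0$ for some $y\in C$, and let $\eta=\lim\eta_n$. Since $\phi(\bar x+t(y-\bar x),\bar x)=o(t)$, we may move $y$ towards $\bar x$ so that $\eta g(\bar x,y)+\frac12\phi(y,\bar x)<0$. Then
$$\limsup_n\big[\eta_ng(\theta_n,y_n)+\tfrac12\phi(y_n,\theta_n)\big]<0 .$$
The Lipschitz property and convexity give $g(\theta_n,\cdot)\ge-k(1+\|\cdot\|)$ for a constant $k$. Therefore $\{y_n\}$ is bounded, and $g(\theta_n,y_n)\le-4b$ for some $b>0$ and all large $n$.

By (D6) there is a ball $U$ centred at $\bar x$ on which each function $g(\cdot,y_n)$ oscillates by at most $b$. For large $n$ it follows that $g(s_n,y_n)\le-3b$ and that $g(v,y_n)\le\frac12g(s_n,y_n)$ for all $v\in U$. Hence $\tau_n\ge\tau$ for some $\tau>0$. From
$$0=g(v_n,v_n)\le(1-\tau_n)g(v_n,s_n)+\tau_ng(v_n,y_n)$$
we get $g(v_n,s_n)\ge\tau b$. But $g(v_n,z_n)\le0$ and $\|z_n-s_n\|\to0$, which contradicts the Lipschitz property. □

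**Theorem 3.4.** *Let the problem be admissible, and assume one of the following.*

*(a) $\limsup_n\lambda_{n,i}>0$ for $i=0,\dots,N$.*

*(b) $E^*$ is $r$-uniformly convex, $\sum_n\lambda_{n,i}^{\,r}=\infty$ for $i=0,\dots,N$, and either $\alpha_n\equiv0$ or $E$ is a closed subspace of an $L^p$ space, $1<p<\infty$.*

*Then the algorithm is well defined and $x_n\to\Pi_{\mathcal F}x_0$ strongly.*

*Proof.* Write $t_{n,0}=z_n$ and $D_n=Ju_n-J\theta_n$, so that
$$D_n=\sum_{i=0}^N\lambda_{n,i}(Jt_{n,i}-J\theta_n).\tag6$$

**Step 1: $\mathcal F$ is closed and convex.** The set $F(T_i)$ is the intersection of the closed convex sets $\{z:\phi(z,t)\le\phi(z,x)\}$ over $x\in E$ and $t\in T_ix$. The set $C_M=\{x\in C:g(y,x)\le0\ \forall y\in C\}$ is also closed and convex.

If $x\in C_M$, $y\in C$ and $y^t=x+t(y-x)$ with $0<t<1$, then $0=g(y^t,y^t)\le t\,g(y^t,y)$. Dividing by $t$ and letting $t\to0$ shows that $x\in EP(g,C)$. By (D3), $\mathcal F=C_M\cap\bigcap_iF(T_i)$.

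**Step 2: $\mathcal F\subset C_n$ for all $n$.** Let $x^*\in\mathcal F$. By Lemma 3.2 and the hypothesis on the $T_i$, we have $\phi(x^*,t_{n,i})\le\phi(x^*,\theta_n)$ for $0\le i\le N$. Convexity gives $\phi(x^*,u_n)\le\phi(x^*,\theta_n)$. By (4) the sets $C_n$ are closed and convex, so the algorithm is well defined.

Formula (4) also gives $\phi(\theta_n,t_{n,i})\le2\langle x^*-\theta_n,Jt_{n,i}-J\theta_n\rangle$. Hence
$$\sum_{i=0}^N\lambda_{n,i}\,\phi(\theta_n,t_{n,i})\le2\|x^*-\theta_n\|\,\|D_n\|.\tag7$$

**Step 3: $\{x_n\}$ converges.** For $m>n\ge2$, Lemma 2.1 gives
$$\phi(x_m,x_n)\le\phi(x_m,x_0)-\phi(x_n,x_0),\qquad\phi(x_m,x_0)\le\phi(x^*,x_0).\tag8$$
Thus $\sum_n\phi(x_{n+1},x_n)<\infty$, and $\{x_n\}$ is Cauchy by Lemma 2.2. Call its limit $\bar x$. Then $\theta_n\to\bar x$. Since $\phi(x_{n+1},u_n)\le\phi(x_{n+1},\theta_n)$, we also have $u_n\to\bar x$ and $D_n\to0$.

**Step 4: $\liminf_n\phi(\theta_n,t_{n,i})=0$ for each $i$.** In case (a) this follows from (7). In case (b) we have $\sum_n\phi(x_{n+1},\theta_n)<\infty$, directly if $\alpha_n\equiv0$ and by Lemma 2.5 otherwise. Lemma 2.4, applied to the pairs $(x_{n+1},u_n)$ and $(x_{n+1},\theta_n)$, gives $\sum_n\|D_n\|^r<\infty$. By (7),
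$$\sum_n\lambda_{n,i}^{\,r}\,\phi(\theta_n,t_{n,i})^r<\infty,$$
and the claim follows.

**Step 5: $\bar x=\Pi_{\mathcal F}x_0$.** For each $i$, Step 4 gives a subsequence along which $t_{n,i}\to\bar x$. Closedness of the $T_i$ and Lemma 3.3 show that $\bar x\in\mathcal F$. By (8), $\phi(\bar x,x_0)\le\phi(x^*,x_0)$ for every $x^*\in\mathcal F$. □

We turn to necessity. The next lemma reduces it to the construction of a sequence of half-spaces.

**Lemma 3.5.** *Fix $i\in\{0,\dots,N\}$ and put $\lambda_n=\lambda_{n,i}$. Suppose that $\{x_n\}_{n\ge0}\subset E$, $\{D_n\}_{n\ge1}\subset E^*$ and $\theta_n=x_n+\alpha_n(x_n-x_{n-1})$ satisfy the following.*

- *(O1) $2\langle x_m-\theta_n,D_n\rangle=\Psi(\theta_n,D_n)$ whenever $m>n\ge1$.*
- *(O2) For $n\ge1$, $Jx_{n+1}-Jx_0$ is a nonnegative combination of $D_1,\dots,D_n$.*
- *(O3) $x_n\to\bar x$, $f_n:=D_n/\lambda_n\to f$, and $\inf_n\langle e,f_n\rangle>0$ for some $e\in E$.*
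- *(O4) The points $\bar x$, $\bar y:=J^{-1}(J\bar x+f)$, $\theta_1,\theta_2,\dots$ are distinct.*

*Then there is a problem with $C=E$ and $\mathcal F=\{x^*\}$, $x^*\ne\bar x$, for which the algorithm generates $\{x_n\}$, accepts every step and keeps $\eta_n$ constant. Its mappings are single-valued, continuous and quasi-$\phi$-nonexpansive, and $g$ satisfies (D1)–(D4) and (D6). If $i\ge1$, then $g=0$.*

*Proof.* Let $Q_n=\{z:2\langle z-\theta_k,D_k\rangle\ge\Psi(\theta_k,D_k),\ 1\le k\le n\}$. By (O1), all these constraints hold with equality at $x_{n+1}$. By (O2) and Lemma 2.1, $x_{n+1}=\Pi_{Q_n}x_0$.

In view of (4) and (6), it suffices to arrange that $t_{n,i}$ equals $t_n:=J^{-1}(J\theta_n+f_n)$ and that $t_{n,j}=\theta_n$ for $j\ne i$. Take $T_j$ to be the identity for $j\notin\{0,i\}$. Let $x^*=Re$ with $R$ large; in particular $x^*\neq\bar x$.

*Case $i\ge1$.* Take $g=0$, so that $z_n=\theta_n$. The set $S=\{\bar x,\theta_1,\theta_2,\dots\}$ is compact. By Lemma 2.3 there is a continuous $G:E\to E^*$ with $G\theta_n=Jt_n$ and $G\bar x=J\bar y$. We have
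$$\phi(x^*,t_n)-\phi(x^*,\theta_n)=\|t_n\|^2-\|\theta_n\|^2-2R\langle e,f_n\rangle\le-1$$
for all $n$ if $R$ is large. So the open set $U=\{x:\phi(x^*,J^{-1}Gx)<\phi(x^*,x)\}$ contains $S$, and it does not contain $x^*$.

Choose a continuous $\chi:E\to[0,1]$ equal to $1$ on $S$ and to $0$ off $U$, and set
$$T_ix=J^{-1}\big(\chi(x)Gx+(1-\chi(x))Jx^*\big).$$
Then $T_i\theta_n=t_n$ and $T_ix^*=x^*$. By convexity, $\phi(x^*,T_ix)<\phi(x^*,x)$ for $x\ne x^*$. Thus $T_i$ is quasi-$\phi$-nonexpansive and $F(T_i)=\{x^*\}$.

*Case $i=0$.* Put $y_n=J^{-1}(J\theta_n+(1-b_n)f_n)$. Choose the numbers $b_n\in(0,1/n)$ successively, so that $y_n$ avoids the earlier $y_k$ and the points in (O4), and so that
$$2b_n\langle t_n-y_n,f_n\rangle\le\mu\,\phi(y_n,\theta_n).\tag9$$
This is possible because only countably many values of $b_n$ are excluded, and (9) holds for all small $b_n$ since $t_n\ne\theta_n$.

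Let $S$ be the compact set consisting of $\bar x$, $\bar y$ and all the $\theta_n$ and $y_n$. Lemma 2.3 gives a bounded continuous $G:E\to E^*$ with
$$G\theta_n=-(1-b_n)f_n/\eta_1,\qquad Gy_n=-f_n/\eta_1,\qquad G\bar x=G\bar y=-f/\eta_1 .$$
For large $R$, the open set $U=\{x:\langle x-x^*,Gx\rangle>0\}$ contains $S$. With $\chi$ chosen as before, put
$$Ax=\chi(x)Gx+(1-\chi(x))J(x-x^*),\qquad g(x,y)=\langle y-x,Ax\rangle .$$
The map $A$ is continuous and bounded on bounded sets. Moreover $Ax^*=0$, and $\langle x-x^*,Ax\rangle>0$ for $x\ne x^*$. Hence $EP(g,E)=\{x^*\}$, and (D1)–(D4) and (D6) hold.

With $\eta_n=\eta_1$, the formulas (5) produce the chosen $y_n$, then $\Gamma_n=E$ and $\tilde z_n=t_n$. Finally $\eta_1\Delta_n=b_n\langle t_n-y_n,f_n\rangle$. By (9) the step is accepted and $\eta_{n+1}=\eta_1$. □

The following combinatorial lemma will give us (O2).

**Lemma 3.6.** *For each $r>1$ there is $c\ge1$ with the following property. Let $I\subset\mathbb N$ be finite and nonempty, let $\lambda_n>0$ for $n\in I$, and put $\Lambda=(\sum_{n\in I}\lambda_n^r)^{1/r}$. Then there are numbers $H_n\ge\lambda_n$ and blocks $B_n\subset I$ with $\max B_n=n$, for $n\in I$, such that:*

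*(a) $\sum_{k\in B_n}\lambda_kH_k^{r-1}\le cH_n^r$ for each $n$, and $\sum_{k\in I}\lambda_kH_k^{r-1}\le c\Lambda^r$;*

*(b) every initial segment of $I$ is a disjoint union of blocks $B_k$, $k\in\mathcal A$, with $\sum_{k\in\mathcal A}H_k\le c\Lambda$.*

*Proof.* By homogeneity assume $\Lambda=1$. For $s=0,1,\dots$ let *class $s$* consist of the $n\in I$ with $2^{-s-1}<\lambda_n\le2^{-s}$, and let $N_s$ be its size. Then
$$\sum_sN_s2^{-sr}\le2^r.\tag{10}$$

List class $s$ in increasing order and *mark* every $d_s$-th element, where $d_s=\lceil2^{s(r-1/2)}\rceil$. By (10), at most $2^r2^{s/2}$ elements of the class are marked. Hence
$$\sum_{n\text{ marked}}\lambda_n\le2^r\sum_s2^{-s/2}.\tag{11}$$
For marked $n$ put $H_n=1$ and $B_n=I\cap[1,n]$.

The marked indices of all classes together cut the rest of $I$ into gaps. Call the elements of one class lying in one gap a *string*. A string $n_1<\dots<n_m$ of class $s$ has $m\le d_s-1<2^{s(r-1/2)}$. If $2^j$ is the largest power of $2$ dividing $l$, put
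$$B_{n_l}=\{n_k:l-2^j<k\le l\},\qquad H_{n_l}=2^{-s}2^{j/r}.$$
Then $H_{n_l}\ge\lambda_{n_l}$ and $\lambda_{n_l}H_{n_l}^{r-1}\le2^{-sr}2^{j(1-1/r)}$.

Let $B$ be the whole string or one of these blocks. For each $h\ge0$, at most $2^{-h}|B|$ elements $n_k\in B$ have $k$ divisible by $2^h$. With $c'=\sum_{h\ge0}2^{-h/r}$, it follows that
$$\sum_{k\in B}\lambda_kH_k^{r-1}\le c'\,|B|\,2^{-sr}.\tag{12}$$
For $B=B_{n_l}$ the right side is $c'H_{n_l}^r$. Summing (12) over all strings and using (10) and (11), we bound $\sum_{k\in I}\lambda_kH_k^{r-1}$ by a constant depending only on $r$. This bound also covers the marked blocks, so (a) holds.

For (b), take first the block of the last marked index in the segment, if there is one. What remains consists of initial parts of strings, at most one for each class. The binary expansion of the length of such a part splits it into blocks of distinct sizes $2^j<2^{s(r-1/2)}$. For class $s$, the numbers $H_k$ of these blocks add up to at most
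$$c'\,2^{-s}\,2^{s(r-1/2)/r}=c'\,2^{-s/(2r)}.$$
This is summable in $s$. □

**Theorem 3.7.** *Let $E$ be an infinite-dimensional $L^p$ space, $1<p<\infty$, and put $r=\max\{2,p/(p-1)\}$. Fix the parameters of the algorithm, with $0\le\alpha_n\le\bar\alpha$ and $\eta_*>0$. The following are equivalent.*

*(i) For every admissible problem, every sequence generated by the algorithm converges strongly to $\Pi_{\mathcal F}x_0$.*

*(ii) $\sum_n\lambda_{n,i}^{\,r}=\infty$ for each $i=0,\dots,N$.*

*If (ii) fails, then for some admissible problem with continuous single-valued mappings and some $x_0=x_1$, the iterates converge strongly to a point outside $\mathcal F$.*

*Proof.* Theorem 3.4(b) shows that (ii) implies (i). Suppose that $\sum_n\lambda_n^r<\infty$, where $\lambda_n=\lambda_{n,i}$ for some $i$. We construct sequences satisfying (O1)–(O4).

Let $q=p/(p-1)$. Choose disjointly supported unit vectors $e_1,e_2,\dots$ in $E$ and put $e_k^*=Je_k$. These two sequences are biorthogonal and span isometric copies of $\ell^p$ and $\ell^q$. For $x=\sum_k\xi_ke_k$ with $\xi_k\ge0$,
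$$Jx=\|x\|^{2-p}\sum_k\xi_k^{p-1}e_k^* .$$
Put $\iota=0$ if $p<2$ and $\iota=1$ if $p\ge2$. The orbit will be
$$x_0=x_1=-Me_1,\qquad x_2=\iota e_1,\qquad x_{n+1}=x_n+a_ne_n\quad(n\ge2),\tag{13}$$
with $M>0$, $a_2=1$, $a_n>0$ and $\sum_{n\ge3}a_n^p\le1$. For $n\ge3$ we shall take
$$D_n=\varepsilon\lambda_ne_1^*+K_n\sum_{k\in B_n}a_k^{p-1}e_k^*,\tag{14}$$
where $\varepsilon,K_n\in(0,1]$ and $n\in B_n\subset\{3,\dots,n\}\setminus\{n-1\}$.

**Step 1: An estimate for $\Psi$.** We show that any data of this form, with $a_n=0$ also allowed, satisfy
$$\Psi(\theta_n,D_n)\le c_0\Big((\varepsilon\lambda_n)^r+K_n^2\,\Sigma+K_n^q\,a_n^p\Big),\qquad\Sigma=\sum_{k\in B_n\setminus\{n\}}a_k^p,\tag{15}$$
for $n\ge3$. Here $c_0$ and the constants implied by $O(\cdot)$ depend only on $p$ and $\bar\alpha$.

We have $\theta_n=x_n+\alpha_na_{n-1}e_{n-1}$, so $1\le\|\theta_n\|\le3+\bar\alpha$. Put $\rho=\|\theta_n\|^{2-p}$. The coordinates of $J\theta_n$ are $\rho\iota$ at index $1$, $\rho a_k^{p-1}$ at $k\in B_n\setminus\{n\}$, and $0$ at $n$. With $X_0=\|J\theta_n\|^q$ and $X=\|J\theta_n+D_n\|^q$, we get
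$$X-X_0=\big[(\rho\iota+\varepsilon\lambda_n)^q-(\rho\iota)^q\big]+\big[(\rho+K_n)^q-\rho^q\big]\Sigma+K_n^qa_n^p .$$
Let $Y$ denote the expression in parentheses in (15), and put $L=\langle\theta_n,D_n\rangle=\iota\varepsilon\lambda_n+K_n\Sigma$. Note that $r=q$ if $\iota=0$, and $r=2$ if $\iota=1$. Therefore
$$X-X_0=q\rho^{q-1}L+O(Y),\qquad L^2=O(Y),\qquad Y\le3 .$$
Both $X$ and $X_0$ lie in a fixed compact subinterval of $[1,\infty)$, and $X_0^{2/q-1}\rho^{q-1}=1$. Taylor's formula gives
$$\Psi(\theta_n,D_n)=X^{2/q}-X_0^{2/q}-2L=O(Y),$$
which is (15).

**Step 2: Choice of $B_n$, $K_n$, $\varepsilon$ and $M$.** Fix $\kappa\in(0,1)$ with $c_0(\kappa+\kappa^{q-1})\le1$. Partition $\{3,4,\dots\}$ into nonempty finite sets $I_1,I_2,\dots$, each consisting of integers of one parity, so that
$$\sum_l2^l\Lambda_l<\infty,\qquad\Lambda_l=\Big(\sum_{n\in I_l}\lambda_n^r\Big)^{1/r}.$$
To do so, cut the integers into intervals on which the sums of $\lambda_n^r$ decay fast enough, and split each interval by parity.

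Apply Lemma 3.6 to each $I_l$. This defines $H_n$ and $B_n$, and $n-1\notin B_n$ by parity. For $n\in I_l$ put
$$W_n=\omega\,2^l\lambda_nH_n^{r-1},\qquad K_n=\frac{\kappa\,\lambda_n}{c\,2^lH_n},\qquad V_n=\sum_{k\in B_n}W_k .$$
By Lemma 3.6(a), $\sum_nW_n\le\omega c\sum_l2^l\Lambda_l^r<\infty$. Fix $\omega>0$ so that $\sum_nW_n\le1$. We also have $V_n\le\omega c\,2^lH_n^r$, $H_n\ge\lambda_n$ and $r\ge2$. Consequently
$$K_n\le\kappa,\qquad K_nV_n\le\kappa W_n,\qquad K_nW_n\ge\frac{\kappa\omega}c\,\lambda_n^r,\tag{16}$$
and
$$K_nV_n^{1/r}/\lambda_n\le(\omega c)^{1/r}\,2^{-l(1-1/r)}\to0\quad(n\to\infty).\tag{17}$$
By Lemma 3.6(b), each set $\{3,\dots,n\}$ is a disjoint union of blocks $B_k$, $k\in\mathcal A_n$, with
$$\sum_{k\in\mathcal A_n}\frac{\lambda_k}{K_k}\le M_0:=\frac{c^2}\kappa\sum_l2^l\Lambda_l .\tag{18}$$
Choose $\varepsilon\in(0,1]$ with $c_0\varepsilon^r<\kappa\omega/c$, and put $M=3M_0$.

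**Step 3: Choice of $a_n$, and condition (O1).** Take $D_1=2(M+\iota)e_1^*$. Then (O1) for $n=1$ says that $\langle x_m,e_1^*\rangle=\iota$ for $m\ge2$, which holds by (13).

The ratio $\Psi(\theta_2,te_2^*)/t$ tends to $0$ as $t\downarrow0$ and to $\infty$ as $t\to\infty$. Take $D_2=te_2^*$, where $t>0$ makes this ratio equal to $2$. Since $\theta_2\in\mathbb Re_1$, condition (O1) for $n=2$ says that $\langle x_m,e_2^*\rangle=1$ for $m\ge3$, which again holds by (13).

Let $n\ge3$, and suppose that $0<a_k^p\le W_k$ for $3\le k<n$. The functional $D_n$ annihilates $e_{n-1}$ and every $e_k$ with $k>n$. So (O1) is the single equation
$$2K_na_n^p=\Psi(\theta_n,D_n),\tag{19}$$
whose two sides are continuous in $a_n$. At $a_n=0$ the left side vanishes, and the right side is positive because $D_n\ne0$. At $a_n^p=W_n$, the estimates (15) and (16) give
$$\Psi(\theta_n,D_n)\le c_0(\varepsilon\lambda_n)^r+c_0(\kappa+\kappa^{q-1})K_nW_n<2K_nW_n .$$
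Hence (19) has a solution with $0<a_n^p<W_n$. This completes the definition of the orbit.

**Step 4: Condition (O2).** This is clear for $n=1,2$. Let $n\ge3$ and $\rho=\|x_{n+1}\|^{2-p}$. Then $0<\rho\le3$, because $1\le\|x_{n+1}\|^p\le3$. Using (14) and the partition in (18), we obtain
$$\begin{aligned}
Jx_{n+1}-Jx_0&=(M+\rho\iota)e_1^*+\rho e_2^*+\rho\sum_{k=3}^na_k^{p-1}e_k^*\\
&=\Big(M+\rho\iota-\rho\varepsilon\sum_{k\in\mathcal A_n}\frac{\lambda_k}{K_k}\Big)e_1^*+\rho e_2^*+\sum_{k\in\mathcal A_n}\frac\rho{K_k}D_k .
\end{aligned}$$
The first coefficient is nonnegative by (18). Since $e_1^*$ and $e_2^*$ are positive multiples of $D_1$ and $D_2$, (O2) holds.

**Step 5: Conditions (O3) and (O4).** We have $x_n\to\bar x=\iota e_1+\sum_{k\ge2}a_ke_k$. Since $V_n\le1$ and $q\le r$, (14) and (17) give
$$\|f_n-\varepsilon e_1^*\|\le K_nV_n^{1/q}/\lambda_n\le K_nV_n^{1/r}/\lambda_n\to0 .$$
For $e=e_1+e_2$, the numbers $\langle e,f_1\rangle$ and $\langle e,f_2\rangle$ are positive, and $\langle e,f_n\rangle=\varepsilon$ for $n\ge3$. This proves (O3).

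The point $\theta_1$ is a negative multiple of $e_1$, and $\theta_2$ is a nonnegative multiple. For $n\ge3$, the last nonzero coordinate of $\theta_n$ has index $n-1$. The points $\bar x$ and $\bar y$ differ, and both have infinitely many nonzero coordinates. This proves (O4), and Lemma 3.5 finishes the proof. □

Without inertia, the exponent $2$ can be treated with no coordinates at all.

**Theorem 3.8.** *Let $E$ be infinite-dimensional, uniformly convex and 2-uniformly smooth. Let $\alpha_n\equiv0$ and $\eta_*>0$. Then the conclusions of Theorem 3.7 hold with $r=2$.*

*Proof.* Sufficiency is Theorem 3.4(b). Suppose that $\sum_n\lambda_n^2<\infty$, where $\lambda_n=\lambda_{n,i}$. Choose $\kappa_n\in[\lambda_n,1]$ with $\kappa_n\to0$ and $\sum_n\lambda_n^2/\kappa_n<\infty$. For a small $s\in(0,\frac12]$ put $\sigma_n=s\lambda_n$ and $K_n=s\kappa_n$.

Let $x_0=x_1=0$, let $x_2=e$ be a unit vector, and let $D_1=2Je$. Given $x_2,\dots,x_n$, choose a line through $0$ that is annihilated by $Jx_2,\dots,Jx_n$. For $v$ on this line put
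$$x'=x_n+v,\qquad D=\sigma_nJx_n+K_n(Jx'-Jx_n),$$
$$h(v)=\phi\big(x',J^{-1}(Jx_n+D)\big)-\phi(x',x_n).$$
Then $h(0)=\sigma_n^2\|x_n\|^2>0$. Moreover $\phi(x',x_n)=\|x'\|^2-\|x_n\|^2$ and $\phi(x',(1+t)x_n)=\phi(x',x_n)+t^2\|x_n\|^2$. Since
$$Jx_n+D=K_nJx'+(1-K_n)\Big(1+\frac{\sigma_n}{1-K_n}\Big)Jx_n,$$
convexity gives $h(v)\le-K_n\phi(x',x_n)+2\sigma_n^2\|x_n\|^2$. Hence $h$ has a zero $v\neq0$. Let $x_{n+1}$ and $D_n$ be the corresponding $x'$ and $D$. Then
$$0<\phi(x_{n+1},x_n)=\|x_{n+1}\|^2-\|x_n\|^2\le2\sigma_n^2\|x_n\|^2/K_n .\tag{20}$$

Condition (O1) follows from (4), because $D_n$ annihilates all later increments. Condition (O2) follows by induction from $K_nJx_{n+1}=D_n+(K_n-\sigma_n)Jx_n$.

By (20), $\|x_n\|^2\le\prod_k(1+2s\lambda_k^2/\kappa_k)=1+O(s)$. Since $\phi(x_m,x_n)=\|x_m\|^2-\|x_n\|^2$ for $m>n\ge2$, the sequence converges to some $\bar x$. Lemma 2.4 and (20) give, uniformly in $n\ge2$,
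$$\|Jx_n-Je\|=O(\sqrt s),\qquad\|f_n/s-Jx_n\|=O(\sqrt{K_n}).$$
Thus $f_n\to sJ\bar x$, and $\langle e,f_n\rangle\ge s/2$ for all $n$ if $s$ is small. This is (O3). Finally, the norms $\|x_n\|$, $n\ge1$, increase strictly and $\bar y=(1+s)\bar x$, so (O4) holds. Apply Lemma 3.5. □

In the range of $\gamma_{n,i}$ used in [7], Theorem 3.7 takes the following form.

**Corollary 3.9.** *In the setting of Theorem 3.7, suppose that $\gamma_{n,i}\ge\epsilon>0$ for $i\ge1$. The algorithm converges strongly to $\Pi_{\mathcal F}x_0$ for all admissible problems and starting points if and only if*
$$\sum_n\beta_n^{\,r}=\infty\qquad\text{and}\qquad\sum_n(1-\beta_n)^r=\infty .$$
*In particular, for $1-\beta_n=(n+1)^{-a}$ with $a>0$, this happens exactly when $a\le\min\{\frac12,1-\frac1p\}$.*

**Remark 3.10.** Theorem 3.4(a) is a corrected form of [7, Theorem 3.4] in the same class of spaces. It weakens pseudomonotonicity to (D3), and it allows (D6) in place of the Lipschitz-type condition.

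The orbits in Theorems 3.7 and 3.8 never use the safeguard, so they are also orbits of the original scheme of [7]. For $i\ge1$ they use $g=0$, so the corresponding series conditions are necessary already under the assumptions on the problem made in [7]. For $i=0$ the bifunction is admissible in the sense of (B). We do not claim that it is pseudomonotone or of Lipschitz type.

## 4. Numerical example

The following exact computation shows why a safeguard is needed. Let $E=C=\mathbb R$ and $N=1$, let $T_1$ be the identity, and let $g(x,y)=x(y-x)$. This bifunction is monotone, and $\mathcal F=\{0\}$. Since
$$g(x,z)-g(x,y)-g(y,z)=(x-y)(z-y),$$
(D5) holds with $c_1=c_2=\frac12$. Take
$$x_0=x_1=1,\quad\eta_1=2,\quad\eta_*=0,\quad\mu=\tfrac12,\quad\nu=\tfrac34,\quad\alpha_n=\beta_n=\gamma_{n,0}=\gamma_{n,1}=\tfrac12 .$$
Then $\theta_1=1$, $y_1=-1$, $\Gamma_1=\mathbb R$ and $\tilde z_1=3$. The scheme of [7] takes $z_1=3$, which gives $u_1=2$ and $C_2=[\frac32,\infty)$. No later iterate can approach the solution.

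In the present algorithm $P_1=20$ and $\Delta_1=8$, so $2\eta_1\Delta_1=32>15=\nu P_1$ and the step is rejected. The linesearch gives $\tau_1=\frac18$ and $z_1=\frac34$. Hence $u_1=\frac78$, $x_2=\frac{15}{16}$ and $\eta_2=\frac58$.

In general $\Delta_n=\eta_n^3\theta_n^2$ and $P_n=\eta_n^2(1+\eta_n^2)\theta_n^2$. A step is therefore accepted whenever $\eta_n^2\le\frac35$, which holds for all $n\ge2$. By Theorem 3.4, $x_n\to0$.

## 5. Conclusion

We determined which weights make the safeguarded hybrid subgradient extragradient method converge for all admissible problems in two settings. In infinite-dimensional $L^p$ spaces with bounded nonnegative inertia, the critical exponent is $\max\{2,p/(p-1)\}$. In infinite-dimensional uniformly convex, 2-uniformly smooth spaces without inertia, it is $2$. In other spaces, including finite-dimensional ones, we obtained only sufficient conditions. Weaker conditions may suffice for narrower classes of mappings, such as the nonexpansive ones.
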